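# From integrals to counting: the uniform distribution BGA with an infinite population

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uniform distribution Breeder Genetic Algorithm (UDBGA) samples its offspring from the convex hull of the selected points. Mühlenbein, Bendisch and Voigt computed the mean and the variance of its fitness for the functions $\sum x_i^k$ on the nonnegative orthant, assuming an infinite population. In this paper their theorem is proved in the same model, for all positive integers $n$ and $k$, by counting. No density is needed and no integral is evaluated. After scaling, each moment is the probability that the largest of several random numbers is among the first $n$. The proof is compared with the known ones. It needs fewer tools; compared with the shortest of them it has about the same length.

## 1 Introduction

A breeder predicts the progress of a population from the relation

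$$R(t)=b(t)\cdot I\cdot\sigma(t). \tag{1}$$

It links the change $R$ of the mean fitness to the heritability $b$, the selection intensity $I$ and the standard deviation $\sigma$ of the fitness. The unknown which is hardest to obtain is $\sigma$. For UDBGA with an infinite population and the functions $\sum x_i^k$, the main theorem of Mühlenbein, Bendisch and Voigt [6, Theorem 1] gives both the mean and $\sigma$ exactly.

The theorem rests on the fractions $n/(n+k)$ and $n/(n+2k)$. These are usually obtained by integration, either over the radius [5, 6] or with Stokes' theorem [3, 4]. Here they are obtained as ratios of favorable to possible cases.

The two ingredients are old. The scaling law for level sets is folklore, and it was used for random search by Patel, Smith and Zabinsky [7]. The symmetry argument is known as Bayes' billiards [2]; Barth [1] used its geometric form to derive the area under $x^n$. Our contribution is only to combine them into a proof of this theorem. No result from the cited papers is assumed.

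## 2 The uniform distribution BGA

Fix integers $n,k\ge1$ and a selection parameter $0<\rho<1$. The function to be minimized and its level sets are

$$f(x)=\sum_{i=1}^n x_i^k,\qquad S(d)=\{x\in[0,\infty)^n \mid f(x)\le d^k\},\quad d>0. \tag{2}$$

These sets have finite positive volume. They are convex, because $f$ is convex on the orthant. As in the analysis of [6], the population is infinite, so that a generation is a probability distribution.

**UDBGA**

- **STEP0:** Generation $t=1$ is uniform on $S(1)$.
- **STEP1:** Keep the points with $f\le c$, where $c$ is chosen to give them probability $\rho$.
- **STEP2:** Generation $t+1$ is uniform on the convex hull of these points. Increase $t$ and return to STEP1.

We first determine the domain of each generation.

**Lemma 1:** *Generation $t$ is uniform on $S(d_t)$, where $d_t=\rho^{(t-1)/n}$.*

**Proof:** The set $S(sd)$ is $S(d)$ scaled by the factor $s$. Hence a uniform point $x$ of $S(d)$ satisfies

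$$P\big(f(x)\le (sd)^k\big)=\frac{vol\,S(sd)}{vol\,S(d)}=s^n,\qquad 0<s\le1. \tag{3}$$

Selection therefore keeps $S(\rho^{1/n}d)$, which is its own convex hull. Induction from $d_1=1$ completes the proof. □

The main theorem now follows by counting.

**Theorem 1.** *For UDBGA with an infinite population, integers $n,k,t\ge1$ and $0<\rho<1$, the mean and the variance of the fitness in generation $t$ are*

$$E_t(f)=\frac{n}{n+k}\,d_t^{\,k},\qquad V_t(f)=\frac{n\,k^2}{(n+k)^2(n+2k)}\,d_t^{\,2k}. \tag{4}$$

**Proof:** Draw independent uniform numbers $u_1,u_2,\ldots$ from $[0,1]$ and let $w$ be the largest of the first $n$. Then $P(w\le s)=s^n$. By Lemma 1 and (3), the fitness in generation $t$ is distributed as $d_t^{\,k}w^k$.

Given $w$, the next $m$ numbers all fall below $w$ with probability $w^m$. So $E(w^m)$ is the probability that the largest of $u_1,\ldots,u_{n+m}$ is among the first $n$. Ties have probability zero, and each of the $n+m$ numbers is equally likely to be the largest. Thus

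$$E(w^m)=\frac{n}{n+m}. \tag{5}$$

The case $m=k$ gives the mean. Together with $m=2k$ it gives

$$V_t(f)=\left(\frac{n}{n+2k}-\frac{n^2}{(n+k)^2}\right)d_t^{\,2k}=\frac{n\,k^2}{(n+k)^2(n+2k)}\,d_t^{\,2k}. \qquad\square$$

**Corollary:** *Under the same assumptions $E_{t+1}(f)=\rho^{k/n}E_t(f)$, and the coefficient of variation equals $k/\sqrt{n(n+2k)}$ in every generation.*

**Example 1:** Let $n=2$, $k=1$, $t=1$. The largest of three numbers is among the first two with probability $2/3$. For four numbers the probability is $1/2$. The mean is therefore $2/3$ and the variance is $1/2-4/9=1/18$. The coefficient of variation is $0.35$, as reported in [6].

**Example 2:** The assumption of an infinite population cannot be dropped. Let $n=k=1$ and select the best $M=\rho N\ge2$ of $N$ points. Their hull is an interval whose endpoints have expectations $1/(N+1)$ and $M/(N+1)$. The expected fitness of generation 2 is then $(M+1)/(2N+2)$, which differs from the value $\rho/2$ in (4).

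## 3 Comparison with integration methods

Table 1 lists the ways known to us of obtaining the fraction $n/(n+m)$. The papers [3, 4, 5] treat the moments on a single level set. They do not discuss UDBGA, so the scaling step of Lemma 1 has to be added to them.

| Method | Tools used for the moments |
|---|---|
| Mühlenbein, Bendisch and Voigt [6] | radial density (stated without derivation), integration |
| Meunier et al. [5, Lemma 2], Euclidean ball | polar coordinates, area of the sphere, integration |
| Lasserre [4, Lemma 3.1]; Henrion and Lasserre [3, Lemma 2] | Euler's identity, divergence theorem |
| Folklore | equation (3), differentiation, integration |
| Section 2 | equation (3), symmetry of independent draws |

**Table 1.** Five derivations of the moments

The closest method, and the simplest earlier one, is the fourth. It differentiates (3) and evaluates $\int_0^1 s^m\,ns^{n-1}\,ds$. Our proof shares equation (3) with it and removes the calculus. What remains is the scaling of volume and the basic rules of probability. The integral is elementary, so the saving lies in the prerequisites and not in the number of lines. The count also explains the form of the answer: the dimension supplies $n$ competitors, the exponent supplies $m$ more, and all have the same chance.

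One might expect a counting proof to be tied to integer exponents. The next theorem shows that it is not. It is not needed for Theorem 1.

**Theorem 2.** *Let $g\ge0$ be defined on a cone in $\mathbb R^n$, with $g(sx)=s^\kappa g(x)$ for all $s>0$ and a fixed real $\kappa>0$. Suppose that $K=\{g\le1\}$ is convex and has finite positive volume. If UDBGA with an infinite population and fitness $g$ starts uniformly on $K$, then for every real $j>0$*

$$E_t(g^j)=\frac{n}{n+j\kappa}\,d_t^{\,j\kappa}. \tag{6}$$

**Proof:** We have $\{g\le d^\kappa\}=dK$. Hence (3) and Lemma 1 hold with $g$, $\kappa$ and $dK$ in place of $f$, $k$ and $S(d)$, and the fitness is distributed as $d_t^{\,\kappa}w^\kappa$. It remains to prove (5) for real $m>0$.

Let $m=a/b$ with positive integers $a,b$. Since $P(w^{1/b}\le s)=s^{nb}$, the variable $w^{1/b}$ is distributed as the largest of $nb$ uniform numbers. Equation (5), applied with $nb$ and $a$, gives

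$$E(w^{a/b})=\frac{nb}{nb+a}=\frac{n}{n+m}.$$

Both sides of (5) decrease in $m$, and the right side is continuous. Enclosing a real $m$ between rational numbers finishes the proof. □

## 4 The univariate marginal distribution BGA

The second algorithm of [6] generates the coordinates independently. For $k=1$ and side length $d$, its analysis there approximates each marginal by the distribution

$$P(x_i\ge\xi)=(1-\xi/d)^n,\qquad 0\le\xi\le d. \tag{7}$$

We take this approximation as an assumption. The same count then gives Theorem 6 of [6].

**Theorem 3.** *If $x_1,\ldots,x_n$ are independent with distribution (7), then $f=\sum x_i$ satisfies*

$$E(f)=\frac{n}{n+1}\,d,\qquad V(f)=\frac{n^2}{(n+1)^2(n+2)}\,d^2. \tag{8}$$

**Proof:** Each $x_i$ is distributed as $d(1-w)$. By (5) with $m=1,2$, it has mean $d/(n+1)$ and variance $nd^2/((n+1)^2(n+2))$. Adding the $n$ independent terms gives (8). □

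## 5 Conclusion and outlook

With an infinite population, the mean and the variance of UDBGA on $\sum x_i^k$ follow from two observations. Selection scales the domain, and the scaled fitness behaves like the $k$-th power of the largest of $n$ uniform numbers. The moments can then be read off by symmetry.

For a finite population the hull of the selected points is a random polytope and no longer a level set. Example 2 shows that the formulas change. Whether a count gives the corrections in higher dimensions is not settled here.
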